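# A Short Proof of NP-hardness for Approximate Decision Reducts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ślęzak's theorem that finding a minimal $\varepsilon$-approximate $\phi$-decision reduct is NP-hard for every normalized decision function $\phi$ and every $\varepsilon\in[0,1)$. The proof is a single reduction from the vertex cover problem. Each edge is represented by two objects, and each additional object is given an attribute of its own. An exchange of two attributes for one shows that the vertices occurring in any minimal reduct form a smallest vertex cover.

## 1. Introduction

In rough set theory ([5]), a classification model is built from a table of known cases, and one tries to use as few of its columns as possible. Finding a smallest set of conditional attributes which determines the decision exactly is NP-hard ([6]). For noisy data it is natural to ask for less, namely for attributes which retain a fraction $1-\varepsilon$ of the quality of classification. Ślęzak ([7]) attached a measure of this quality to each normalized decision function $\phi$. His main result ([7], Theorem 6.1) says that the relaxed problem is NP-hard for all $\phi$ and all $\varepsilon\in[0,1)$. Related questions were later studied for entropy ([8]), for partial covers and reducts ([4]) and for bireducts ([9]).

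The argument in [7], the only one we know for the whole family of these functions, has two stages. First, graph domination is reduced to domination of a fraction $\alpha$ of the vertices (cf. also [2]). This requires adding a precisely calculated number of isolated vertices, repairing an optimal partial solution into a complete one, and showing that the result is optimal. Second, every vertex is replaced by a block of objects, the measure is evaluated on two types of blocks, and $\alpha$ is matched to $\varepsilon$.

Our proof rests on representing each edge of a graph *twice*. An uncovered edge then has to be compensated by two padding attributes, while one vertex would cover it. Hence an optimal solution covers all edges, however much surplus padding is present. No intermediate problem, matching of thresholds or repair of solutions is needed. The blocks disappear as well, because we give all objects different decisions, and the measure then just counts indiscernibility classes.

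Two ingredients come from earlier work. Padding by isolated elements, which are later traded for elements of the original instance, is used in [7]. The encoding of a set system by a table with a zero row, entries $u$ or $0$ in row $u$, and an injective decision is used for exact dependencies by Bläsius, Friedrich and Schirneck ([1], Lemmas 6 and 7). Our contribution is the doubling and the resulting two-for-one exchange. The only result used without proof is the NP-hardness of vertex cover.

Section 2 recalls normalized decision measures and evaluates them for injective decisions. Section 3 contains the theorem with its complete proof, and Section 4 summarizes the outcome. The Appendix gives two variants, on which the theorem does not depend.

## 2. Normalized Decision Functions and Measures

A *decision table* $\mathbf A=(U,A,d)$ consists of a finite non-empty set $U$ of objects, a finite set $A$ of conditional attributes, and a decision attribute $d\notin A$. Each attribute assigns a value to each object. For $B\subseteq A$, objects $u,u'$ are *$B$-indiscernible* iff $a(u)=a(u')$ for all $a\in B$. We write $U/B$ for the set of classes of this equivalence relation. If $v_1,v_2,\dots$ are the decision values, then each $K\in U/B$ has the decision distribution $\mu_K$ given by

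$$\mu_K[k]=|\{u\in K: d(u)=v_k\}|\,/\,|K|.$$

Let $\triangle_*$ be the set of finite probability vectors, with trailing zeros ignored. The definitions in this section, and those concerning reducts in the next one, are from [7].

**Definition 2.1.** A map $\phi:\triangle_*\to\triangle_*$ is a *normalized decision function*, written $\phi\in NDF$, iff for all $s\in\triangle_*$ and all $k,l$

$$s[k]=0\ \Rightarrow\ \phi(s)[k]=0, \tag{1}$$

$$s[k]\le s[l]\ \Rightarrow\ \phi(s)[k]\le\phi(s)[l]. \tag{2}$$

**Definition 2.2.** The *average normalized $\phi$-decision measure* of $B\subseteq A$ is

$$E_{\phi/\mathbf A}(B)=\sum_{K\in U/B}\frac{|K|}{|U|}\,e_\phi(\mu_K),\qquad\text{where}\quad e_\phi(s)=\sum_k s[k]\,\phi(s)[k]. \tag{3}$$

The following lemma is all we need to know about $\phi$.

**Lemma 2.1.** *Let $\phi\in NDF$. If $s$ is uniform on $q$ coordinates, then $e_\phi(s)=1/q$. If $d$ is injective, then $E_{\phi/\mathbf A}(B)=|U/B|\,/\,|U|$ for all $B\subseteq A$.*

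**Proof:**
By (1), the whole mass of $\phi(s)$ lies on coordinates where $s[k]=1/q$, so $e_\phi(s)=1/q$. If $d$ is injective, then $\mu_K$ is uniform on $|K|$ coordinates, so each class contributes $1/|U|$ to (3). □

## 3. Minimal Approximate Decision Reducts

**Definition 3.1.** Let $\phi\in NDF$ and $\varepsilon\in[0,1)$. A set $B\subseteq A$ *$\varepsilon$-approximately $\phi$-defines* $d$ iff

$$E_{\phi/\mathbf A}(B)\ge(1-\varepsilon)\,E_{\phi/\mathbf A}(A). \tag{4}$$

For brevity, we call such a set *admissible*. An admissible set with no admissible proper subset is an *$\varepsilon$-approximate $\phi$-decision reduct*. The *Minimal $\varepsilon$-Approximate $\phi$-Decision Reduct Problem* asks for such a reduct of least cardinality in a given table.

**Remark 3.1.** Every reduct is admissible, and every admissible set of least cardinality is a reduct. Thus the solutions of the problem are exactly the smallest admissible sets.

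We reduce from the following classical problem.

**Definition 3.2.** A *vertex cover* of a graph is a set of vertices containing an endpoint of every edge.

**Theorem 3.1.** ([3]) *Given a graph and an integer $k$, deciding whether there is a vertex cover of size at most $k$ is NP-complete. In particular, finding a smallest vertex cover is NP-hard.*

We can now prove the main result of [7].

**Theorem 3.2.** *Let $\phi\in NDF$ and $\varepsilon\in[0,1)$ be arbitrary. Then the Minimal $\varepsilon$-Approximate $\phi$-Decision Reduct Problem is NP-hard.*

**Proof:**
Fix an integer $c\ge 1/(1-\varepsilon)$. Given a graph $\mathbf G$ with vertex set $X$ and $m$ edges, put $N=c(2m+1)$ and $U=\{0,1,\dots,N-1\}$. Assign the two objects $2j-1$ and $2j$ to the $j$-th edge. The set $A$ consists of attributes of two kinds:

1. Each vertex $x\in X$ is an attribute. It *marks* both objects of every edge incident with $x$.
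2. Each object $u>2m$ has its own *padding attribute*, which marks only $u$.

For $a\in A$ and $u\in U$, put

$$d(u)=u,\qquad a(u)=\begin{cases}u&\text{if } a \text{ marks } u,\\ 0&\text{otherwise.}\end{cases}$$

Since $c$ is a constant, $\mathbf A=(U,A,d)$ can be built in polynomial time.

Let $M(B)$ be the number of objects marked by at least one attribute of $B\subseteq A$. Each of these objects is alone in its $B$-indiscernibility class. The other objects, which include $0$, form one further class. By Lemma 2.1, $E_{\phi/\mathbf A}(B)=(M(B)+1)/N$, and in particular $E_{\phi/\mathbf A}(A)=1$. Hence

$$B\text{ is admissible}\iff M(B)\ge(1-\varepsilon)N-1. \tag{5}$$

By the choice of $c$, the threshold in (5) is at least $2m$.

Let $B$ be a smallest admissible set. Suppose that some edge has no endpoint in $B$. Then $B$ marks at most $2m-2$ of the objects $1,\dots,2m$. As $M(B)\ge 2m$, it contains at least two padding attributes. Replace two of them by one endpoint of that edge. Two marked objects are lost and at least two are gained, so we obtain a smaller admissible set, a contradiction.

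Thus $B\cap X$ is a vertex cover. All vertex covers mark the same objects $1,\dots,2m$, so replacing $B\cap X$ by a smaller vertex cover would again give a smaller admissible set. Therefore $B\cap X$ is a smallest vertex cover of $\mathbf G$, and Theorem 3.1 completes the proof. □

**Example 3.1.** Take the path with edges $\{x,y\}$ and $\{y,z\}$, and let $c=2$. The table has ten objects and five padding attributes, and it serves for every $\varepsilon\le 1/2$. For $\varepsilon=1/2$, condition (5) reads $M(B)\ge4$, and the only smallest reduct is $\{y\}$. For $\varepsilon=3/10$ it reads $M(B)\ge6$, and the smallest reducts consist of $y$ and any two padding attributes.

## 4. Conclusions

We obtained the NP-hardness of the approximate reduct problem from one table and one exchange argument. A smallest vertex cover is read off from any solution by discarding the padding attributes.

The reduction never evaluates $\phi$, and the proof does not use assumption (2). The threshold enters the construction only through an integer upper bound on $1/(1-\varepsilon)$. The argument therefore applies to every real $\varepsilon\in[0,1)$, with no computability assumption on either parameter.

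## 5. Appendix – Two Variants of the Reduction

As in [7], Theorem 3.2 concerns the problem of finding a reduct. The same table also handles the question of its size.

**Proposition 5.1.** *Let $\phi\in NDF$ and let $\varepsilon\in[0,1)$ be rational. Given a table and an integer $k$, deciding whether there is an $\varepsilon$-approximate $\phi$-decision reduct of size at most $k$ is NP-hard under many-one reductions.*

**Proof:**
By the proof of Theorem 3.2 and by (5), a smallest admissible set consists of a smallest vertex cover and exactly $p=\lceil(1-\varepsilon)N\rceil-1-2m$ padding attributes. The number $p$ is computable in polynomial time, so $(\mathbf G,k)\mapsto(\mathbf A,k+p)$ is the required reduction. □

The tables constructed in [7] have only $\lfloor 1/(1-\varepsilon)\rfloor+1$ decision values, although this is not part of the statement proved there. Our argument gives the same bound if we borrow from [7] the use of blocks of objects.

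**Proposition 5.2.** *Theorem 3.2 remains true for tables with $r=\lfloor 1/(1-\varepsilon)\rfloor+1$ decision values.*

**Proof:**
Since $1/r<1-\varepsilon$, we can fix an integer $c\ge2$ with $1/r+1/c\le1-\varepsilon$. Define $N$, $A$, the marking and $M(B)$ as before. The objects are now the pairs $(u,i)$ with $1\le u\le N-1$ and $1\le i\le r$. Put $d(u,i)=i$. Put $a(u,i)=i$ if $a$ marks $u$, and $a(u,i)=0$ otherwise.

If $B$ marks $u$, then all objects in the $B$-indiscernibility class of $(u,i)$ have decision $i$. The remaining objects, if there are any, form one class in which the $r$ decisions are equally frequent. The first part of Lemma 2.1 gives

$$E_{\phi/\mathbf A}(B)=\frac1r+\Big(1-\frac1r\Big)\frac{M(B)}{N-1}.$$

This increases with $M(B)$ and equals $1$ for $B=A$. For admissible $B$ it is at least $1/r+1/c$, whence $M(B)\ge(N-1)/c\ge2m$. The last two paragraphs of the proof of Theorem 3.2 now apply unchanged. □
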